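# RANK COLLAPSE IS GENERIC FOR SYMMETRIC SOFTMAX ATTENTION WITH LAYER NORMALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep Transformers tend to lose rank. Dovonon et al. (2024) argued that a residual connection prevents this only when eigenvalues of the update are tied, so that collapse is the rule. Their analysis freezes attention and omits normalization. Once both are restored, the tokens can create the ties themselves, and rank $n-1$ can survive on $n$ tokens at infinite depth. Is collapse still the rule? We prove that it is, for a repeated single-head layer with symmetric, matched weights. Perturb any bounded symmetric attention bias by Gaussian noise of any small fixed size. With high probability, for all widths and all such weights at once, almost every input converges to a limit of rank at most $n^{4/5+o(1)}$. Collapse already occurs just above noise level $n^{-1/2}$, and this threshold is sharp. The rank need not fall to one. For isotropic sharpening weights and an unstructured bias, we identify the limiting features and show that their rank is asymptotic to an explicit constant times $n^{7/10}$.

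## 1 INTRODUCTION

Without residual connections, self-attention drives its features to rank one (Dong et al., 2021). Residual connections and layer normalization are the usual remedies, and suitably chosen weights do preserve rank (Dong et al., 2021; Wu et al., 2024). Such constructions leave open what happens typically.

Dovonon et al. (2024) gave a spectral answer for a linear model. If attention is frozen, the features align with the dominating eigenvectors of the update. A high rank then requires many tied eigenvalues, which learned matrices should not have. The arXiv version of their paper leaves layer normalization open, and anticipates that symmetry assumptions will be needed.

The difficulty is feedback. Attention and normalization depend on the tokens, and they can steer the update into an exact tie. We will see that this happens on an open set of attention biases, so counting dimensions cannot rule it out. We instead compare how tightly the eigenvalues must be tied with how much the feedback can move them. Our contributions are these:

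- We prove that a stable representation of rank $r\gg\sqrt n$ requires order $r$ nearly tied eigenvalues at the edge of a diagonally shifted attention kernel (Theorem 2).

- We deduce our main result, that **rank collapse is generic** (Theorem 3). It covers input-dependent softmax attention with a residual connection and layer normalization. The value spectrum may be smoothing, sharpening or mixed, and the weights may be chosen after seeing the noise.

- We show that the noise level $n^{-1/2}$ is the threshold for collapse (Theorem 4).

- We determine the limiting features and their rank, including the leading constant, for isotropic sharpening weights with an unstructured bias (Theorem 5).

## 2 BACKGROUND

**The Transformer Update.** The rows $x_1,\dots,x_n$ of $X\in\mathbb R^{n\times d}$ are unit vectors, with $n,d\ge2$. We repeat the layer

$$
A(X)=\mathsf{Softmax}\big(S+XW_QW_K^\top X^\top\big),\qquad
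X_{\ell+1}=\mathsf{LN}\big(X_\ell+A(X_\ell)X_\ell H\big). \tag{1}
$$

Here $H=W_VW_{\mathsf{proj}}$, and $S\in\mathbb R^{n\times n}$ is an additive attention bias, such as a positional bias. The map $\mathsf{LN}$ scales each row to unit length. Subtracting the feature mean as well gives the same model on a hyperplane.

**Rank Collapse via Dominating Eigenvalues.** If $A$ is frozen and $\mathsf{LN}$ is removed, the update is linear, with eigenvalues $1+\lambda_j^H\lambda_i^A$. After rescaling, only those of largest modulus survive, so their number bounds the limiting rank (Dovonon et al., 2024). For (1) we study the algebraic rank of $X_\infty=\lim_\ell X_\ell$. We speak of *rank collapse* if it is $o(n)$ however large $d$ is.

## 3 IS RANK COLLAPSE GENERIC?

We first show that the features converge. We then show that a limit of high rank requires near ties, and that near ties are very unlikely. All proofs are in the Appendix.

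### PRELIMINARIES

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The entrywise product is $\circ$, and $P^\circ$ is $P$ with its diagonal set to zero. Throughout, $G$ is a symmetric $n\times n$ matrix with independent standard Gaussian entries on and above the diagonal.

**Assumption 1.** *The bias $S$ is symmetric. There is a symmetric invertible $B$ with $\|B\|\le1$ such that*
$$
W_QW_K^\top=\gamma B,\qquad H=-\eta B,\qquad \gamma\in\mathbb R,\quad 0<\eta\le\frac1{4+8|\gamma|}.
$$

Matched symmetric weights are the usual setting in which attention has an energy (Sander et al., 2022; Geshkovski et al., 2025; Burger et al., 2025; Kuehn & Yoon, 2026). Positive definite $B$ gives the symmetric sharpening weights of Dovonon et al., and negative definite $B$ gives their smoothing weights. The case $\gamma=0$ is frozen attention.

The unnormalized attention kernel is
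$$
M_{ij}=M_{ij}(X)=\exp\big(S_{ij}+\gamma\,x_iBx_j^\top\big).
$$

### THE FEATURES

Call $V\in\mathbb R^{n\times d}$ *tangent* at $X$ if its rows satisfy $\langle v_i,x_i\rangle=0$.

**Definition 1.** *$X$ is a **stable state** if $MXB=-DX$ for a diagonal matrix $D$, and every tangent $V$ satisfies*
$$
\mathcal Q(V):=\langle V,DV\rangle+\langle M,VBV^\top\rangle+\frac\gamma2\sum_{i,j}M_{ij}\big(VBX^\top+XBV^\top\big)_{ij}^2\ge0. \tag{2}
$$

**Theorem 1.** *Under Assumption 1, $X_\ell$ converges for every input. For almost every input the limit is a stable state.*

The proof uses standard tools. The last term of (2) is the feedback through attention. For $\gamma>0$ it can stabilize states that would be unstable with frozen attention.

### THE EIGENVALUES

**Theorem 2.** *Let $X$ be a stable state of rank $r$, with all $M_{ij}\le\Lambda$. There are a diagonal matrix $\Delta$ and a sign $\sigma$ such that $\Delta+\sigma M$ has at least $r/8$ nonpositive eigenvalues, and at most $8n/r$ eigenvalues below $-8|\gamma|\Lambda n/r$.*

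This is the nonlinear counterpart of the tie condition of Dovonon et al. Normalization supplies a diagonal shift and a few exceptional eigenvalues. Attention feedback relaxes exact ties to ties within $O(|\gamma|\Lambda n/r)$. Neither the width nor the spectrum of $H$ appears.

The next result says that such a cluster is extremely unlikely in any one noisy kernel, whatever its mean.

**Proposition 1.** *Let $2\sqrt n\le k\le n$, $\Lambda\ge1$, $\beta>0$ and $\epsilon=\beta k/(100\Lambda\sqrt n)$. Fix a sign $\sigma$ and a symmetric $S_1$. Let $T$ have a deterministic diagonal and off-diagonal entries $\sigma\exp(S_{1,ij}+\beta G_{ij})$. The probability that all of the following hold is at most $ne^{-k^2/10}$:*

1. *$\|G^\circ\|\le3\sqrt n$, and $|T_{ij}|\ge1/\Lambda$ for all $i\ne j$;*
2. *$T$ has at least $k$ eigenvalues in $(-\epsilon,\epsilon)$;*
3. *$T$ has at most $k$ eigenvalues in $(-\infty,-\epsilon]$.*

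The exponent is quadratic in $k$. This allows a union bound over everything that the tokens and weights can do to the kernel.

### THE RANK

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $S_0$ be any symmetric matrix, let $\Gamma>0$ and $1/n\le\beta\le1$, and put*
$$
S=S_0+\beta G,\qquad \Lambda=\exp\Big(\max_{i,j}|S_{0,ij}|+\Gamma+3\beta\sqrt{\log n}\Big).
$$
*With probability at least $1-n^{-2}$, simultaneously for all widths $d$ and all weights satisfying Assumption 1 with $|\gamma|\le\Gamma$, every stable state $X$ satisfies*
$$
\operatorname{rank}X\le C\Lambda\sqrt{\log n}\,\Big(\sqrt n+(\Gamma/\beta)^{2/5}\,n^{4/5}\Big). \tag{3}
$$
*In particular, (3) holds for $X_\infty$ for almost every input.*

Suppose that $\Gamma$ and the entries of $S_0$ are bounded. For fixed $\beta$ the bound is $n^{4/5+o(1)}$. It is $o(n)$ as soon as $\beta\gg(\log n)^{5/4}/\sqrt n$. For frozen attention, taking $\Gamma=\beta/n$ gives $n^{1/2+o(1)}$.

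The event in Theorem 3 depends only on the bias. Once it holds, neither widening the model nor training its other weights within this class can avoid collapse.

## 4 HOW MUCH RANK DOES SHARPENING KEEP?

In this section $B=I$, $\gamma>0$ and $d\ge n$. Thus $W_QW_K^\top=\gamma I$ and $H=-\eta I$, the sign pattern that Trockman & Kolter (2023) observed in trained vision Transformers.

**Proposition 2.** *Every stable state has the same Gram matrix $Y=XX^\top$. It is the unique matrix for which there is a $Z$ with*
$$
Y\succeq0,\quad Z\succeq0,\quad ZY=0,\quad Y_{ii}=1,\quad Z_{ij}=e^{S_{ij}+\gamma Y_{ij}}\ \ (i\ne j). \tag{4}
$$

Write $r=\operatorname{rank}Y$. This is the limiting rank of almost every input.

**Theorem 4.** *(1) If $\|S^\circ\|\le\gamma/2$ and $n\ge n_0(\gamma)$, then $r=n-1$.*

*(2) If $S=S_0+\beta G$, for any symmetric $S_0$ and any $\beta>0$, then*
$$
\mathbb E\,\frac{r(r+1)}2\le n+\frac\gamma\beta\,n^{3/2}.
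$$

Part (1) gives an open set of biases without collapse. It contains $S=\beta G$ with probability tending to one when $\beta\le\gamma/(5\sqrt n)$. So the noise level required by Theorem 3 is optimal up to its logarithm.

Part (2) removes that logarithm for these weights, since it gives collapse whenever $\beta\sqrt n/\gamma\to\infty$. It also needs no bound on $S_0$, so it covers steep distance penalties.

For an unstructured bias we can identify the limit. For a symmetric matrix $P$, write $P=P_+-P_-$ for its decomposition into positive and negative parts.

**Theorem 5.** *Fix $\gamma,c>0$, and let $S=\beta G$ with $n^{-1/2+c}\le\beta\le1$. Define*
$$
\mu=\frac1{\sqrt{n(e^{\beta^2}-1)}},\qquad \rho=\gamma\mu,\qquad K_{ij}=\mu\,e^{S_{ij}-\beta^2/2},\qquad Y_0=\frac1\rho(K+\theta I)_-,
$$
*where $\theta$ is chosen so that $\operatorname{tr}Y_0=n$. With probability tending to one,*
$$
r=(1+o(1))\,\frac2{3\pi}\Big(\frac{15\pi}4\Big)^{3/5}\rho^{3/5}\,n,
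\qquad \|Y-Y_0\|_F\le n^{-1/10}\|Y_0\|_F,
$$
*and $\mathbf 1^\top Y\mathbf 1=O(n^{3/2})$.*

For fixed $\beta$ this gives
$$
r\sim0.932\ldots\times\gamma^{3/5}\,(e^{\beta^2}-1)^{-3/10}\,n^{7/10}.
$$
In the linear model, sharpening selects the single lowest eigenvector of attention. Here it selects a band of low eigenvectors of $K$, each weighted by its distance below a threshold. The last bound in the theorem shows that the mean token tends to zero. Sharpening therefore avoids oversmoothing while retaining a vanishing fraction of the rank.

## 5 RELATED WORK

Dong et al. (2021) and Noci et al. (2022) studied rank collapse in pure attention and at initialization. Wu et al. (2024) showed that attention with layer normalization can have equilibria of any rank. Súkeník et al. (2026) construct rank-preserving weights for a given input, and Cirrincione (2026) studies the rank of residual attention layer by layer. Theorem 3 instead bounds every stable limit, for all weights in the class at once.

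Work on attention dynamics on the sphere describes clustering, energy minimizers and particular equilibria (Geshkovski et al., 2025; Burger et al., 2025; Altafini, 2026). Kuehn & Yoon (2026) use matched symmetric weights without a bias. They prove selection of one eigendirection under a cone condition, and for two tokens when the value matrix is negative definite. We know of no earlier sublinear rank bound covering all stable states of such a layer.

For $\gamma=0$ and $B=I$, stable states are second-order critical points of a factorized Max-Cut semidefinite program. In that case a generic bound $r(r+1)/2\le n$ is known (Barvinok, 1995; Pataki, 1998; Boumal et al., 2016). Hastings (2000) and Aspelmeier & Moore (2004) predicted optimal rank $n^{2/5}$ for random costs, through a balance at the spectral edge. Rigorous results on this linear problem appear in Bhardwaj & Narayanan (2026) and in *Optimal Rank and Stability of Random Semidefinite Programs* (2027). Theorem 5 rests on a similar balance, but there the softmax nonlinearity sets the rank.

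Two further ideas are borrowed. A union bound over diagonal multipliers, combined with an estimate for small singular values, appears in smoothed analyses of semidefinite programs (Bhojanapalli et al., 2018; Pumir et al., 2018). Theorem 4(2) uses the link between Stein's identity and the dimension of a face (Stein, 1981; Meyer & Woodroofe, 2000).

## 6 DISCUSSION

In the symmetric setting, the claim that rank collapse is typical survives both input-dependent attention and layer normalization. Its mechanism changes. Ties now occur robustly, but above noise level $n^{-1/2}$ the tokens can sustain only $o(n)$ of them. The surviving rank can still be a power of the context length.

**Limitations and Future Work.** For fixed noise, we do not determine the best exponent in Theorem 3. It lies between $7/10$ and $4/5$. The results concern infinite depth, give no convergence rate, and are informative only when the width exceeds the bound. We make no empirical claim about trained models. Causal masks, unmatched weights, several heads and feed-forward layers are outside the analysis, and may change the conclusion.

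## APPENDIX

## A PROOFS

### Proof of Theorem 1

Let $\phi(y)=(e^{\gamma y}-1)/\gamma$, or $\phi(y)=y$ if $\gamma=0$. Put
$$
\mathcal E(X)=\frac12\sum_{i,j}e^{S_{ij}}\phi(x_iBx_j^\top),\qquad s_i=\sum_jM_{ij},\qquad \|V\|_s^2=\sum_is_i|v_i|^2 .
$$
Then $\nabla\mathcal E=MXB$, and $\nabla^2\mathcal E[V,V]$ is the sum of the last two terms of (2). Whenever all rows of $X$ have norm at most one,
$$
|\nabla^2\mathcal E[V,V]|\le(1+2|\gamma|)\|V\|_s^2. \tag{5}
$$

*Convergence.* The update is $x_i'=y_i/|y_i|$, where $y_i=x_i-\eta\nabla_i\mathcal E/s_i$ and $|y_i-x_i|\le\eta$. Let $U=X'-X$. Its rows satisfy $|u_i|\le2\eta$, $\langle y_i,u_i\rangle\ge0$ and $\langle x_i,u_i\rangle=-|u_i|^2/2$. Hence $\langle\nabla\mathcal E,U\rangle\le-\|U\|_s^2/(2\eta)$.

On the segment from $X$ to $X'$, each $s_i$ changes by a factor of at most $e^{4\eta|\gamma|}<2$. Taylor's formula and (5) give
$$
\mathcal E(X')-\mathcal E(X)\le-\|U\|_s^2/(4\eta).
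$$
Let $\Pi_i$ be the projection onto $x_i^\perp$. Since $\eta\Pi_i\nabla_i\mathcal E=-s_i|y_i|\Pi_iu_i$, the Riemannian gradient is $O(\|U\|_F)$.

The energy is analytic. Near an accumulation point, of energy $\mathcal E_*$, the Łojasiewicz inequality therefore gives constants $C,\vartheta>0$ with
$$
\|X'-X\|_F\le C\big[(\mathcal E(X)-\mathcal E_*)^\vartheta-(\mathcal E(X')-\mathcal E_*)^\vartheta\big]
$$
along the orbit. This telescopes, so the orbit converges (Absil et al., 2005). Its limit is a fixed point.

*Stability.* At a fixed point, $y_i=t_ix_i$ with $t_i>0$. Thus $\nabla\mathcal E=-DX$, where $t_i=1+\eta D_{ii}/s_i$. Differentiating $s_i$ contributes only a multiple of $x_i$, which normalization removes. So the derivative of the update is
$$
(JV)_i=t_i^{-1}\Big(v_i-\frac\eta{s_i}\Pi_i(\nabla^2\mathcal E\,V)_i\Big).
$$
It is self-adjoint for the inner product with weights $t_is_i$, and
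$$
\langle V,JV\rangle_{ts}=\|V\|_s^2-\eta\nabla^2\mathcal E[V,V]=\|V\|_{ts}^2-\eta\mathcal Q(V).
$$
By (5), $J$ is invertible. If the fixed point is not stable, $J$ has an eigenvalue greater than one.

The update is an analytic map of a connected manifold, and it is nonsingular somewhere. Its critical set is therefore null, so preimages of null sets are null. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), each unstable fixed point has a neighborhood in which the points that never leave form a null set. Countably many of these neighborhoods cover the unstable fixed points. As in Lee et al. (2019), the inputs converging to such points lie in a countable union of iterated preimages of null sets. ∎

### Proof of Theorem 2

The matrix $X^\top MXB=-X^\top DX$ is symmetric, so $B$ commutes with $X^\top MX$. Rotate the feature space so that both are diagonal, with entries $b_a$ and $m_a$ respectively. Then $X^\top DX$ is diagonal with entries $-b_am_a$. We denote columns by superscripts.

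Choose $r$ linearly independent columns of $X$. Since $\|X\|_F^2=n$, at least $r/2$ of them satisfy $|x^a|^2\le2n/r$. Call these *light*. Put $\epsilon_0=8|\gamma|\Lambda n/r$. For light $a$, let
$$
T_a=(D+b_aM)/|b_a|,
$$
and let $\mathcal V_a$ be the span of its eigenvectors with eigenvalue below $-\epsilon_0$. Write $\nu_a=\dim\mathcal V_a$ and $\nu=\sum_a\nu_a$.

*We claim that $\nu\le2n$.* Let $\mathcal V$ consist of the matrices with $v^a\in\mathcal V_a$ for light $a$, and all other columns zero. Give it the Euclidean norm $\|V\|_b^2=\sum_a|b_a||v^a|^2$. The first two terms of (2) add up to $\sum_a|b_a|\,v^{a\top}T_av^a$. So for nonzero $V\in\mathcal V$,
$$
\mathcal Q(V)<-\epsilon_0\|V\|_b^2+\mathcal P(V),\qquad \mathcal P(V):=2|\gamma|\Lambda\|VBX^\top\|_F^2 .
$$
A unit element of $\mathcal V$ supported on column $a$ has $\mathcal P(V)=2|\gamma|\Lambda|b_a||x^a|^2\le\epsilon_0/2$. The nonnegative form $\mathcal P$ therefore has trace at most $\nu\epsilon_0/2$ on $\mathcal V$.

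Tangency imposes $n$ linear conditions. By stability, $\mathcal P(V)>\epsilon_0\|V\|_b^2$ for all nonzero $V$ in a subspace of dimension at least $\nu-n$. If $\nu>n$, this gives $(\nu-n)\epsilon_0<\nu\epsilon_0/2$, which is impossible for $\nu\ge2n$. The claim follows.

Consequently at least $r/4$ light columns have $\nu_a\le8n/r$. Among them there is a set $\mathcal J$ of at least $r/8$ columns on which either all $m_c\ge0$ or all $m_c\le0$. Choose $a\in\mathcal J$ with the smallest $b_a$ in the first case, and the largest $b_a$ in the second.

In the linearly independent vectors $(x^c)_{c\in\mathcal J}$, the form $D+b_aM$ is diagonal with entries $(b_a-b_c)m_c\le0$. So $T_a$ has at least $r/8$ nonpositive eigenvalues. It has at most $8n/r$ eigenvalues below $-\epsilon_0$, and it is of the form $\Delta+\sigma M$. ∎

### Proof of Proposition 1

We construct an injective map that expands volume greatly on the event, while changing the Gaussian density much less. Identify $g=(G_{ij})_{i<j}$ with $G^\circ$. Define
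$$
\psi(x)=\max\{-\epsilon,\min\{x,\epsilon\}\}-\epsilon,\qquad
\Phi(g)=g+\frac{\sigma\Lambda}\beta\,\psi(T(g))^\circ ,
$$
where $\psi$ acts on eigenvalues.

*Injectivity.* If $T$ and $T'$ have orthonormal eigenpairs $(\lambda_a,u_a)$ and $(\lambda_c',u_c')$, then
$$
\langle\psi(T)-\psi(T'),T-T'\rangle=\sum_{a,c}\big(\psi(\lambda_a)-\psi(\lambda'_c)\big)(\lambda_a-\lambda'_c)\langle u_a,u_c'\rangle^2\ge0.
$$
For $g\ne g'$, the matrix $\sigma(T(g)-T(g'))$ has zero diagonal, and its entries have the signs of $g-g'$. Its inner product with $\Phi(g)-\Phi(g')$ is therefore positive.

*Jacobian.* The determinants of $T\pm\epsilon I$ are nonzero polynomials in the off-diagonal entries of $T$. So $\Phi$ is smooth on an open set of full measure, to which we restrict. Let $\mathcal A_j$ be the part of the event on which exactly $j\ge k$ eigenvalues lie in $(-\epsilon,\epsilon)$.

The derivative of $T\mapsto\psi(T)$ is self-adjoint, and its eigenvalues are the divided differences of $\psi$ at pairs of eigenvalues of $T$. These are nonnegative, and on $\mathcal A_j$ at least $j(j+1)/2$ of them equal one. Let $\mathcal C$ be the compression of this derivative to matrices with zero diagonal. Then $\mathcal C\succeq0$, and it has eigenvalue one with multiplicity at least $j(j+1)/2-n\ge j^2/4$.

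Let $\mathcal M\succeq\Lambda^{-1}I$ be entrywise multiplication by $|T_{ij}|$. On $\mathcal A_j$,
$$
\det\Phi'(g)=\det(I+\Lambda\mathcal C\mathcal M)=\det(I+\Lambda\mathcal C^{1/2}\mathcal M\mathcal C^{1/2})\ge\det(I+\mathcal C)\ge2^{j^2/4}.
$$

*Density.* On $\mathcal A_j$, the matrix $\psi(T)$ has rank at most $2j$ and norm at most $2\epsilon$. In the coordinates $i<j$,
$$
|\Phi(g)|^2-|g|^2\le\frac\Lambda\beta\|G^\circ\|\,\|\psi(T)\|_*+\frac{\Lambda^2}{2\beta^2}\|\psi(T)\|_F^2
\le0.12\,jk+0.0004\,\frac{jk^2}n\le0.13\,j^2 .
$$
Let $p$ be the Gaussian density. A change of variables gives
$$
1\ge\int_{\mathcal A_j}p(\Phi(g))\det\Phi'(g)\,dg\ge2^{j^2/4}e^{-0.065j^2}\,\mathbb P(\mathcal A_j)\ge e^{j^2/10}\,\mathbb P(\mathcal A_j).
$$
Sum over $k\le j\le n$. ∎

### Proof of Theorem 3

*Parameters.* For a large absolute constant $C_1$, set
$$
k=\Big\lceil C_1\Lambda\sqrt{\log n}\,\big(\sqrt n+(\Gamma/\beta)^{2/5}n^{4/5}\big)\Big\rceil,\qquad
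\epsilon=\frac{\beta k}{100\Lambda\sqrt n},\qquad
m=\Big\lceil\frac{256\Lambda^2\Gamma^2n^2}{k\epsilon^2}\Big\rceil .
$$
We show that every stable state has rank less than $16k$. We may assume $16k\le n$. Then $n$ is large, $\Lambda\le n$, and $\varrho:=\Gamma/(\beta\sqrt n)\le1$. Moreover,
$$
\frac1{100n}\le\epsilon\le\sqrt n,\qquad \frac{\Gamma\Lambda n}{2k}\le\frac\epsilon4,\qquad nm\log n\le\frac{k^2}{C_1}. \tag{6}
$$
The second inequality says $k^2\ge200\Lambda^2\varrho n^2$, and follows from $k\ge C_1\Lambda\varrho^{2/5}n$. The third follows from $k^2\ge C_1^2n\log n$ and $k^5\ge C_1^5\Lambda^4(\Gamma/\beta)^2n^4\log n$. In particular $m\le n$.

Outside an event of probability $o(n^{-2})$, we have $\max|G_{ij}|\le3\sqrt{\log n}$ and $\|G^\circ\|\le3\sqrt n$. Assume these bounds. Then $M_{ij}\in[\Lambda^{-1},\Lambda]$ for all admissible tokens and weights.

*A net for the scores.* The matrix $P=(\gamma/\Gamma)XBX^\top$ has entries in $[-1,1]$ and $\|P\|_*\le n$, whatever the width. Its best rank-$m$ approximation has Frobenius error at most $n/\sqrt m$.

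Take a Frobenius $1$-net of the symmetric matrices of rank at most $m$ and Frobenius norm at most $n$, and clip all entries to $[-1,1]$. This gives a deterministic set $\mathcal N$ with $\log|\mathcal N|=O(nm\log n)$. Every $P$ is within $2n/\sqrt m$ of some $\hat P\in\mathcal N$.

The matrix with entries $\hat M_{ij}=\exp(S_{ij}+\Gamma\hat P_{ij})\in[\Lambda^{-1},\Lambda]$ satisfies $\|\hat M-M\|_F\le2\Lambda\Gamma n/\sqrt m$. By the choice of $m$,
$$
(\hat M-M)^\circ\ \text{has at most }k/4\text{ eigenvalues of modulus above }\epsilon/4. \tag{7}
$$

*A net for the diagonal.* Suppose that a stable state has rank at least $16k$. By Theorem 2 and (6), some $T=\Delta+\sigma M$ has at least $2k$ nonpositive eigenvalues. It has at most $n/(2k)\le k/8$ eigenvalues below $-\epsilon/4$.

The diagonal of $T$ may be unbounded, so we clip it to $[-n^6,n^6]$. To see the effect, let $|t|\le\sqrt n$ and note that $\|T^\circ\|\le n^2$. Consider the block of $T-tI$ on the clipped indices, before or after clipping. Its inverse has norm at most $2n^{-6}$, and its inertia is given by the signs of its diagonal. In both cases its Schur complement is within $2n^{-2}$ of the remaining principal block. So clipping preserves our two eigenvalue counts, up to a shift of $4n^{-2}$ in their thresholds.

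Next round the diagonal to $n^{-2}\mathbb Z$. The total shift is at most $5n^{-2}\le\epsilon/4$, and there are at most $(3n^8)^n$ possible diagonals.

*The union bound.* Let $\hat T$ have this diagonal and off-diagonal part $\sigma\hat M^\circ$. By (7) and Weyl's inequalities, $\hat T$ has at least $7k/4$ eigenvalues in $(-\infty,\epsilon/2]$, and at most $3k/8$ below $-3\epsilon/4$. So it satisfies all three conditions of Proposition 1, with $S_1=S_0+\Gamma\hat P$.

The matrix $\hat P$, the diagonal and the sign range over a deterministic set of size $\exp(O(nm\log n))$. By (6), the probability that any choice satisfies the conditions is at most
$$
\exp\big(O(k^2/C_1)\big)\,ne^{-k^2/10}\le e^{-k^2/20}=o(n^{-2}).
$$
∎

### Proof of Proposition 2

For a stable state, put $Z=D+M$, so that $ZX=0$. Since $Z\ne0$, we have $\operatorname{rank}X<n\le d$. Choose a unit vector $w$ with $Xw=0$. For every $v\in\mathbb R^n$, the matrix $V=vw^\top$ is tangent and $VX^\top=0$. Hence $v^\top Zv=\mathcal Q(V)\ge0$, which proves (4). Stable states exist by Theorem 1.

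Suppose that $(Y,Z)$ and $(Y',Z')$ solve (4) for biases $S$ and $S'$. Then
$$
\langle Y-Y',Z-Z'\rangle=-\langle Y,Z'\rangle-\langle Y',Z\rangle\le0.
$$
By the mean value theorem, there are numbers $\bar Z_{ij}>0$ between $Z_{ij}$ and $Z'_{ij}$ such that
$$
\gamma\sum_{i\ne j}\bar Z_{ij}(Y-Y')_{ij}^2\le-\sum_{i\ne j}\bar Z_{ij}(Y-Y')_{ij}(S-S')_{ij}. \tag{8}
$$
Taking $S=S'$ proves uniqueness. ∎

### Proof of Theorem 4

**(1)** For $a\in\mathbb R^n$, put $Z_{ij}=e^{a_i+a_j}$, $p=\mathsf{Softmax}(a)$ and
$$
\gamma Y=\gamma I-S^\circ-2\operatorname{diag}(a)+a\mathbf 1^\top+\mathbf 1a^\top .
$$
To satisfy (4), we need only $Yp=0$ and $Y\succeq0$. The first condition is
$$
a+\langle a,p\rangle\mathbf 1=f(a),\qquad f(a):=S^\circ p-\gamma p+2a\circ p .
$$
It holds at any fixed point of $a\mapsto f(a)-\frac12\langle f(a),p\rangle\mathbf 1$. On the cube $\|a\|_\infty\le\gamma/5$, we have $p_i=O_\gamma(1/n)$ and hence $\|f(a)\|_\infty=O_\gamma(n^{-1/2})$. For large $n$, Brouwer's theorem gives a fixed point in the cube.

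On $\mathbf 1^\perp$, the form $\gamma Y$ is at least $\gamma-\gamma/2-2\gamma/5>0$. So $Y$ has $n-1$ positive eigenvalues and one zero eigenvalue.

**(2)** By (8), $Y$ is a locally Lipschitz function of $(S_{ij})_{i<j}$, and $Y_{ij}$ is nonincreasing in $S_{ij}$. At a point of differentiability, let $L$ be the derivative of $S^\circ\mapsto-\gamma Y^\circ$. By (8), $\langle LF,F\rangle_Z\ge0$ for all $F$, where the inner product has weights $Z_{ij}$.

Let $\mathcal F$ be the space of symmetric matrices with zero diagonal whose range lies in the range of $Y$. Its dimension is at least $r(r+1)/2-n$. For $F\in\mathcal F$ and small $t$, the pair $(Y+tF,Z)$ solves (4) for the bias $S-\gamma tF$. Therefore $LF=F$. Computing the trace in a $Z$-orthonormal basis that extends a basis of $\mathcal F$ gives
$$
\operatorname{tr}L\ge r(r+1)/2-n .
$$
Each $Y_{ij}$ is bounded, monotone and locally Lipschitz in $G_{ij}$, so Gaussian integration by parts applies:
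$$
\mathbb E\operatorname{tr}L=-\frac\gamma\beta\,\mathbb E\sum_{i<j}G_{ij}Y_{ij}\le\frac{\gamma n}{2\beta}\,\mathbb E\lambda_{\max}(-G^\circ)\le\frac\gamma\beta n^{3/2}.
$$
The last step uses the standard bound $2\sqrt n$ for the Gaussian orthogonal ensemble, with Jensen's inequality to remove the diagonal. ∎

### Proof of Theorem 5

Write $U\prec V$ if, for all fixed $\delta,Q>0$, we have $|U|\le n^\delta V$ with probability at least $1-n^{-Q}$ for large $n$. Constants may depend on $\gamma$ and $c$. Set
$$
\tau=\Big(\frac{15\pi\rho}4\Big)^{2/5},\qquad r_*=\frac2{3\pi}n\tau^{3/2},\qquad q=\frac n{r_*}.
$$
Then $\rho\gtrsim n^{-1/2}$, $n^{-1/5}\lesssim\tau=o(1)$, $r_*\gtrsim n^{7/10}$ and $\rho q\asymp\tau$. We must show that $r\sim r_*$.

Rescale $Z$ in (4) so that $Z_{ij}=K_{ij}e^{\gamma Y_{ij}}$ for $i\ne j$. Note that $K_{ij}\prec\mu$ and $\mu\prec K_{ij}$. Write $K=\mu\mathbf 1\mathbf 1^\top+W$. The entries of $\sqrt nW$ are independent up to symmetry and centered, with variance one. All their moments are bounded uniformly in $\beta$.

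For such a matrix we use three facts from Bloemendal et al. (2014, Theorems 2.12 and 2.15, and (2.33)). Let $m_{\rm sc}$ be the Stieltjes transform of the semicircle law, and let $v,w$ be deterministic unit vectors.

- Each eigenvalue of $W$ differs from its semicircle quantile by $\prec n^{-2/3}$.
- For fixed $\omega>0$, simultaneously for bounded $z$ with $\operatorname{Im}z\ge n^{-1+\omega}$,
$$
\langle v,(W-z)^{-1}w\rangle-m_{\rm sc}(z)\langle v,w\rangle\prec\Psi:=\sqrt{\frac{\operatorname{Im}m_{\rm sc}(z)}{n\operatorname{Im}z}}+\frac1{n\operatorname{Im}z}.
$$
- At $z=-2-\tau$, the same estimate holds with $\Psi=n^{-1/2}\tau^{-1/4}$.

Near $z=-2$, both estimates also hold for the entries of $(K-z)^{-1}$. Indeed, apply the Sherman–Morrison formula with $e=\mathbf 1/\sqrt n$. Its denominator $(\mu n)^{-1}+\langle e,(W-z)^{-1}e\rangle$ is bounded away from zero, so its correction is $\prec\Psi^2+1/n$.

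**Step 1: the candidate $Y_0$.** By the first fact and interlacing, $\lambda_{\min}(K)\ge-2-o(\tau)$, and for fixed $t>0$,
$$
\#\{\text{eigenvalues of }K\text{ below }-2+t\tau\}=(t^{3/2}+o(1))\,r_*. \tag{9}
$$
Since $\frac25\tau r_*=\rho n$, integrating (9) gives $\theta=2-(1+o(1))\tau$. Hence $\operatorname{rank}Y_0\le2r_*$ and $\|Y_0\|\lesssim q$. We claim that
$$
(Y_0)_{ij}-\delta_{ij}\prec r_*^{-1/2}. \tag{10}
$$
Use the representation
$$
Y_0=\frac1{2\pi\mathrm i\rho}\oint_{|z+2|=2-\theta}(z+\theta)(K-z)^{-1}\,dz .
$$
On the arcs with $|\operatorname{Im}z|<n^{-1+\omega}$ the integrand is bounded, since $z+\theta$ vanishes where the circle crosses the spectrum. These arcs contribute $O(n^{-1/2+\omega})$. Elsewhere $|\operatorname{Im}m_{\rm sc}|\lesssim\sqrt\tau$, so replacing the resolvent by $m_{\rm sc}I$ changes each entry by
$$
\prec\frac\tau\rho\big(\tau^{3/4}n^{-1/2}+n^{-1}\big)\lesssim r_*^{-1/2}.
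$$
As $\omega$ is arbitrary, $Y_0$ agrees entrywise with a scalar matrix up to $\prec r_*^{-1/2}$. The condition $\operatorname{tr}Y_0=n$ identifies the scalar and proves (10).

**Step 2: the error of the candidate.** Put $Z_0=(K+\theta I)_+=K+\theta I+\rho Y_0$, so that $Z_0Y_0=0$. With entrywise exponentials, define
$$
R:=(K\circ e^{\gamma Y_0}-Z_0)^\circ=\gamma(W\circ Y_0)^\circ+\big(K\circ(e^{\gamma Y_0}-1-\gamma Y_0)\big)^\circ .
$$
We claim that there are symmetric $R_1,R_2$ with
$$
R=R_1+R_2,\qquad\|R_1\|_F\prec1,\qquad\|R_2\|\prec r_*^{-1/2}. \tag{11}
$$
By (10), the second summand of $R$ has Frobenius norm $\prec\mu q\lesssim1$.

For the first summand, fix $\delta>0$ and let $\chi$ clip real numbers at $\pm n^\delta r_*^{-1/2}$. Truncate the entries of $W$ at $n^{\delta-1/2}$. The probability that this changes $W$, and the resulting change in the means, are smaller than any power of $n$. For deterministic symmetric $P,Q$ with $\|Q\|_F\le1$, Hoeffding's inequality gives
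$$
\Big|\sum_{i\ne j}W_{ij}\,\chi(P_{ij})\,Q_{ij}\Big|\le n^{3\delta}
$$
outside an event of probability $2\exp(-c'n^{1+2\delta}r_*)$.

The pairs $P,Q$ of rank at most $2r_*$ with $\|P\|_F\le n$ and $\|Q\|_F\le1$ have an $n^{-2}$-net of size $\exp(O(nr_*\log n))$. So the bound, doubled, holds for all of them at once. Take $P=Y_0$, whose off-diagonal entries are unaffected by $\chi$ by (10). It follows that the $\lceil r_*\rceil$ eigenvalues of $(W\circ Y_0)^\circ$ of largest modulus have Euclidean norm $\prec1$. Each remaining eigenvalue is then $\prec r_*^{-1/2}$. This proves (11).

**Step 3: a rough bound.** We have $\langle Z^\circ,Y\rangle=-\operatorname{tr}Z\le0$. Therefore
$$
\sum_{i\ne j}K_{ij}(e^{\gamma Y_{ij}}-1)Y_{ij}+\mu\,\mathbf 1^\top Y\mathbf 1\le\mu n-\langle W^\circ,Y\rangle\le3n .
$$
All terms on the left are nonnegative. This proves $\mathbf 1^\top Y\mathbf 1=O(n^{3/2})$. It also gives $\|Y\|_F^2\prec n/\rho$, and so $\|X\|\prec n^{3/8}$.

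**Step 4: comparison.** Put $N=Y-Y_0$, $x=\|N\|_F$ and $\alpha=\langle Y,Z_0\rangle\ge0$. Write
$$
Z-Z_0=\Xi+F+R,\qquad \Xi=\operatorname{diag}(\xi),\qquad F=\big(K\circ(e^{\gamma Y}-e^{\gamma Y_0})\big)^\circ .
$$
For $i\ne j$ we have $F_{ij}=\kappa_{ij}N_{ij}$, with positive $\kappa_{ij}\prec\rho$ and $\rho\prec\kappa_{ij}$. By (10), $\sum_iN_{ii}^2\prec q$.

The matrix $N$ has trace zero and at most $2r_*$ negative eigenvalues. Thus $\|N\|_*\lesssim\sqrt{r_*}\,x$, and (11) gives $\langle N,R\rangle\prec x$. Also $\langle N,Z-Z_0\rangle=-\alpha-\langle Y_0,Z\rangle\le-\alpha$. Together these give
$$
\alpha+\rho x^2\prec\rho q+\sqrt q\,|\xi|+x. \tag{12}
$$

To bound $\xi$, use $|\xi|=\|\Xi X\|_F$ and $\Xi X=-(Z_0+F+R)X$. Let $u$ be the top unit eigenvector of $K$. Its eigenvalue equation, with $\|W\|\le3$ and $\mu n\gtrsim\sqrt n$, gives $\|u\|_\infty\lesssim n^{-1/2}$. By Step 3,
$$
\|uu^\top\Xi X\|_F\le\|u\|_\infty\|X\|\,|\xi|\le|\xi|/2 .
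$$
So it suffices to bound $(I-uu^\top)\Xi X$. On $u^\perp$ the eigenvalues of $Z_0$ lie in $[0,5]$, hence $\|(I-uu^\top)Z_0X\|_F^2\le5\alpha$. Using $\|X\|^2\lesssim q+x$ and (11), we obtain
$$
|\xi|^2\prec\alpha+(1+\rho^2x^2)(q+x). \tag{13}
$$

Set $y=x+1/\rho$, and recall that $q\lesssim1/\rho$. Combining (12) and (13),
$$
\alpha+\rho y^2\prec y+\sqrt{q\alpha}+\rho\sqrt q\,y^{3/2}.
$$
Young's inequality gives $\alpha+\rho y^2\prec1/\rho+q+\rho q^2\lesssim1/\rho$. Therefore
$$
\|N\|_F\prec1/\rho,\qquad\|F\|_F\prec1,\qquad|\xi|^2\prec1/\rho. \tag{14}
$$
Since $\|Y_0\|_F\ge n/\sqrt{2r_*}$, the relative error is $\prec n^{-1/2}\tau^{-7/4}\lesssim n^{-3/20}$. This proves the Gram matrix estimate.

**Step 5: the rank.** Fix a small $\delta>0$. By (9), $Y_0$ has $((1-\delta)^{3/2}+o(1))r_*$ eigenvalues above $\delta\tau/\rho$. By (14), the number of eigenvalues of $N$ of modulus at least $\delta\tau/\rho$ is $\prec\tau^{-2}\lesssim n^{-3/10}r_*$. So $r\ge((1-\delta)^{3/2}-o(1))r_*$.

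For the upper bound we use $r\le\dim\ker Z$. Let $\Xi_1$ be diagonal, with entry $|\xi_i|$ if $\delta\tau<|\xi_i|\le\delta/4$ and zero otherwise. Each of the following holds for all $v$ in a subspace of codimension $o(r_*)$.

- $|v^\top(F+R_1)v|\le\delta\tau|v|^2$. By (11) and (14), the codimension is $\prec\tau^{-2}$.
- $v_i=0$ whenever $|\xi_i|>\delta/4$. By (14), the codimension is $\prec1/\rho\lesssim\sqrt n$.
- $v^\top\Xi_1v\le\delta\,v^\top(K+2+\tau)v$.

For the last item, it suffices to count the eigenvalues above $\delta$ of $\Xi_1^{1/2}(K+2+\tau)^{-1}\Xi_1^{1/2}$. Its diagonal entries are at most $\delta/2$. By (14), $\operatorname{tr}\Xi_1\le|\xi|^2/(\delta\tau)\prec\tau^{-7/2}$. So the squared Frobenius norm of its off-diagonal part is
$$
\prec(\operatorname{tr}\Xi_1)^2\,n^{-1}\tau^{-1/2}\prec n^{-1}\tau^{-15/2}\lesssim n^{-1/5}r_* ,
$$
which bounds the count.

Let $v$ be a unit vector in $\ker Z$ and in all three subspaces. Since $Z_0\succeq K+\theta I$ and $\|R_2\|=o(\tau)$,
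$$
0=v^\top Zv\ge(1-\delta)\,v^\top(K+2)v-(1+4\delta)\tau .
$$
The min–max principle and (9) give
$$
\dim\ker Z\le\Big(\Big(\frac{1+4\delta}{1-\delta}\Big)^{3/2}+o(1)\Big)r_* .
$$
Letting $\delta\to0$ proves $r=(1+o(1))r_*$. ∎
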